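# Maximum Likelihood in Semiregular Models: parity and sharp bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a semiregular model, the asymptotic error of Bayesian prediction depends only on three integers: the number of parameters $d$, the rank $r$ of the Fisher information matrix, and the order $m$ of degeneracy (Kurumadani, 2025). We ask what these integers determine about maximum likelihood.

When $d-r\ge2$, they do not fix the limit law of the likelihood ratio statistic. We show that they bound it from both sides, and that the lower bound depends on the parity of $m$. For odd $m$, the limit stochastically dominates $\chi^2_d$, and we identify all cases of equality. For every $m$, its tail is at most $e\sqrt{d-r}\,m^{d-r-1}$ times that of $\chi^2_d$, and the power of $m$ is optimal.

It follows that the learning coefficient is smaller than the corresponding coefficient of maximum likelihood in all models with given $(d,r,m)$ if and only if $m$ is odd or $m>2(d-r)$. Mixtures with constant mixing proportions give examples in which maximum likelihood has the smaller error.

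**Keywords:** singular learning theory, likelihood ratio, Borsuk–Ulam theorem, Ehrhard inequality

## 1 Introduction

In a regular model with $d$ parameters, Bayesian prediction and maximum likelihood both have average generalization error $d/(2n)+o(1/n)$. In a singular model the two errors become $\lambda/n+o(1/n)$ and $\mu/n+o(1/n)$. The learning coefficient $\lambda$ is a real log canonical threshold, whereas $\mu$ is expressed through the maximum of a Gaussian process (Watanabe, 2009, Chapter 6). These descriptions do not show which coefficient is smaller.

Kurumadani (2025) introduced semiregular models and proved that

$$\lambda=\frac r2+\frac{d-r}{2m}.\tag{1.1}$$

The method was extended to positive-dimensional sets of true parameters and to neural networks (Kurumadani, 2024, 2026). These works concern Bayesian inference.

For maximum likelihood, Rotnitzky et al. (2000) settled the case $d-r=1$. The likelihood ratio statistic then converges to $\chi^2_d$ for odd $m$, and to an equal mixture of $\chi^2_{d-1}$ and $\chi^2_d$ for even $m$. In more degenerate problems, the limit is described by a tangent cone or a Gaussian process that depends on the model (Chernoff, 1954; Liu and Shao, 2003; Ekvall et al., 2026). Drton (2009) bounded such limits by comparing the tangent cone with its subsets and supersets. There are also general estimates for tubes and covering numbers of algebraic sets (Basu and Lerario, 2023; Zhang and Kileel, 2023), which depend on the ambient dimension. To our knowledge, sharp bounds in terms of $(d,r,m)$ have not been given for $d-r\ge2$.

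This paper gives such bounds. For odd $m$, the limit $\Lambda$ of the likelihood ratio statistic satisfies

$$\mathbb P(\chi^2_d>t)\le\mathbb P(\Lambda>t)\le e\sqrt{d-r}\;m^{d-r-1}\,\mathbb P(\chi^2_d>t)\qquad(t>0).$$

In particular, $\lambda<d/2\le\mu$. A degeneracy of odd order therefore always helps Bayesian prediction and never helps maximum likelihood. For even $m$, the comparison can be reversed.

Section 2 describes the limit $\Lambda$. Section 3 states the results, Section 4 applies them to two models, and Section 5 proves them. Section 6 concludes. The two geometric inequalities on which the proof rests are established in the appendices.

### Definitions and Assumptions

Let $p(x|\theta)$ be a model with compact parameter set $\Theta\subset\mathbb R^d$, and let $X,X_1,X_2,\dots$ be independent with density $q(x)=p(x|0)$. Put

$$f(x|\theta):=\log\frac{q(x)}{p(x|\theta)},\qquad K(\theta):=\mathbb E[f(X|\theta)].$$

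As in Kurumadani (2025), $f$ and $K$ are analytic near $0$, and differentiation in $\theta$ commutes with integration. We also assume that the densities have a common support, and that on a neighborhood of $\Theta$ the function $f(x|\cdot)$ is smooth, with $f$ and each of its partial derivatives dominated by a function in $L^4(q)$.

Let $1\le r<d$, put $c:=d-r$, and write $\theta=(a,u)\in\mathbb R^r\times\mathbb R^c$. Let $F_1(x|a)$ be the linear part of $f(x|a,0)$, and let $F_m(x|u)$ be the part of degree $m$ of $f(x|0,u)$. The model is *semiregular of type* $(d,r,m)$, where $m\ge2$, if the following conditions hold (Kurumadani, 2025, Definition 3.1).

- The origin is an interior point of $\Theta$ and is the only zero of $K$.
- The derivatives of $f(X|0,u)$ of orders $1,\dots,m-1$ vanish almost surely at $u=0$.
- $F_1(X|a)+F_m(X|u)\ne0$ in $L^2(q)$ whenever $(a,u)\neq0$.

Let $\hat\theta_n$ be a maximum likelihood estimator, and put $\Lambda_n:=-2\sum_{i=1}^nf(X_i|\hat\theta_n)$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $x_+:=\max(x,0)$.

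## 2 Likelihood ratio statistics

**Definition 2.1** (Leading form). Let $F(u)$ be the component of $F_m(X|u)$ orthogonal in $L^2(q)$ to all $F_1(X|a)$. Let $N$ be the dimension of the span of the vectors $F(u)$, and identify this span isometrically with $\mathbb R^N$. We call $F:\mathbb R^c\to\mathbb R^N$ the *leading form* of the model.

The map $F$ is a homogeneous polynomial of degree $m$, and semiregularity gives $F(u)\ne0$ for $u\ne0$. For $\xi\in\mathbb R^N$, define

$$\Lambda_F(\xi):=\max_{y\in F(\mathbb R^c)}\{2\langle\xi,y\rangle-|y|^2\}=\Big(\max_{|u|=1}\frac{\langle\xi,F(u)\rangle}{|F(u)|}\Big)_+^2 .\tag{2.1}$$

**Proposition 2.1.** *Let $\xi$ be standard normal in $\mathbb R^N$ and independent of $\chi^2_r$. Put*

$$\Lambda:=\chi^2_r+\Lambda_F(\xi),\qquad\mu:=\tfrac12\mathbb E[\Lambda].$$

*Then $\Lambda_n$ and $2nK(\hat\theta_n)$ converge in law to $\Lambda$, and $\mathbb E[K(\hat\theta_n)]=\mu/n+o(1/n)$.*

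This is a special case of the known theory (Chernoff, 1954; Watanabe, 2009, Section 6.4). Appendix C proves it under our assumptions.

**Remark 2.1.** Every homogeneous polynomial map $F$ of degree $m$ with no nonzero real root occurs as a leading form, up to isometry. Indeed, the normal model with mean $(a,F(u))$, identity covariance, and $\Theta=[-1,1]^d$ is semiregular of type $(d,r,m)$ and has this leading form.

## 3 Main Theorem

**Main Theorem.** *Consider a semiregular model of type $(d,r,m)$. Let $c=d-r$ and $t>0$.*

1. *If $m$ is odd, then*
$$\mathbb P(\Lambda>t)\ge\mathbb P(\chi^2_d>t),\qquad\mu\ge\frac d2.$$
*Both are equalities if $N=c$, and both are strict otherwise.*

2. *If $m$ is even, then*
$$\mathbb P(\Lambda>t)\ge\tfrac12\mathbb P(\chi^2_r>t)+\tfrac12\mathbb P(\chi^2_{r+1}>t),\qquad\mu\ge\frac r2+\frac14.$$
*Both are equalities if $N=1$, and both are strict otherwise.*

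3. *For every $m$,*
$$\mathbb E(\Lambda-t)_+^c\le m^{c-1}\,\mathbb E(\chi^2_d-t)_+^c,\tag{3.1}$$
$$\mathbb P(\Lambda>t)\le e\sqrt c\;m^{c-1}\,\mathbb P(\chi^2_d>t).\tag{3.2}$$

4. *The lower bounds are attained for every type. Any constant that is valid in (3.1) or (3.2) for all $t$ and all models of the given type is at least $m^{c-1}$ for odd $m$, and at least $m^{c-1}/2$ for even $m$. For fixed $c\ge2$, the supremum of $\mu$ over these models is*
$$\frac r2+(c-1)\log m+\Big(\frac c2-1\Big)\log\log m+O(1)\qquad(m\to\infty).\tag{3.3}$$

Comparing the attained lower bounds with (1.1) gives the following.

**Corollary 3.1.** *The inequality $\lambda<\mu$ holds in every semiregular model of type $(d,r,m)$ if and only if $m$ is odd or $m>2(d-r)$. For odd $m$, the least value of $\mu-\lambda$ is $(d-r)(m-1)/(2m)$.*

**Remark 3.1.** If $c=1$, then $N=1$, and we recover the two laws of Rotnitzky et al. (2000). In general, $N$ can be as large as $\binom{m+c-1}{m}$. For odd $m$, comparison with a line in $F(\mathbb R^c)$ and with the whole of $\mathbb R^N$ places $\Lambda$ between $\chi^2_{r+1}$ and $\chi^2_{r+N}$. Part (1) cannot be obtained in this way: for $F(u)=u^{\otimes m}$, the cone $F(\mathbb R^c)$ contains no plane.

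**Remark 3.2.** For odd $m$ and $N>c$, the usual $\chi^2_d$ test of $\theta=0$ asymptotically exceeds its nominal size at every level. For any $m$, multiplying its $p$-value by $e\sqrt c\,m^{c-1}$ gives an asymptotically valid test that requires no knowledge of $F$.

## 4 Examples

**Example 4.1.** Consider a mixture of $H\ge2$ binomial distributions with at least two trials, constant positive mixing proportions, and unknown success probabilities. Let the true distribution be a single binomial distribution, and let $\Theta\subset(0,1)^H$ be a compact neighborhood of the true parameter.

Kurumadani (2025, Appendix C) showed that the type is $(H,1,2)$, and that $F_2$ is a definite quadratic form multiplied by one function of $x$. Thus $N=1$, and

$$\lambda=\frac{H+1}4,\qquad\mu=\frac34 .$$

The two coefficients agree for $H=2$, and maximum likelihood has the smaller one for all $H\ge3$. For related likelihood ratio limits in normal mixtures with known proportions, see Goffinet et al. (1992).

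**Example 4.2.** Let the input $X\in\mathbb R^k$ have a compactly supported density, and consider

$$Y=A_1\tanh\langle\theta_1,X\rangle+A_2\tanh\langle\theta_2,X\rangle+\mathcal N .$$

Here $\mathcal N$ is independent standard normal noise, the constants $A_1,A_2$ are nonzero with $A_1^2\ne A_2^2$, and the true regression function is zero. The case $k=1$ appears in Kurumadani (2025, Example 3.1).

In the coordinates $a=A_1\theta_1+A_2\theta_2$ and $u=\theta_2$,

$$F_1=-y\langle a,x\rangle,\qquad F_3=\frac{A_2(A_1^2-A_2^2)}{3A_1^2}\,y\langle u,x\rangle^3 .$$

The linear and cubic terms also show that the regression function vanishes identically only at $\theta=0$. Hence the type is $(2k,k,3)$, and $N=\binom{k+2}3$. For every such input distribution,

$$\lambda=\frac{2k}3,\qquad\mu\ge k,$$

with $\mu=k$ exactly when $k=1$.

## 5 Proof of the Main Theorem

We use two theorems, proved in Appendices A and B. In both, $\xi$ is standard normal in $\mathbb R^N$.

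**Theorem 5.1.** *Let $\nu:S^{c-1}\to S^{N-1}$ be continuous and odd, and suppose that its image spans $\mathbb R^N$. Then $N\ge c$, and for every $t>0$,*

$$\mathbb P\Big(\max_u\langle\xi,\nu(u)\rangle\le t\Big)\le\mathbb P(\chi^2_c\le t^2).$$

*Equality holds if and only if $N=c$.*

The non-strict inequality is a Gaussian counterpart, for odd maps, of the waist theorem of Gromov (2003). See Akopyan et al. (2019, Theorem 2.1) for a volume inequality for odd maps, and Akopyan and Karasev (2020) for further neighborhood versions of the waist theorem. Our proof does not use these results, and it also gives the case of equality.

**Theorem 5.2.** *Let $V\subset\mathbb C^N$ be an algebraic cone of pure dimension $c\ge1$ and degree $D$. Using the real inner product on $\mathbb C^N$, put $\Lambda_V:=\max_{z\in V}\{2\langle\xi,z\rangle-|z|^2\}$. Then for every real $t$,*

$$\mathbb E(\Lambda_V-t)_+^c\le D\,\mathbb E(\chi^2_c-t)_+^c .$$

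*Proof of Main Theorem.*

### The Lower Bounds

Put $\nu=F/|F|$ on $S^{c-1}$. If $m$ is odd, then $\nu$ is odd. Part (1) follows from Theorem 5.1 after adding the independent variable $\chi^2_r$.

Let $m$ be even, and fix a value $v$ of $\nu$. Then $\Lambda_F(\xi)\ge\langle\xi,v\rangle_+^2$, which gives the inequalities in (2). If $N=1$, then $\nu$ is constant, by evenness when $c=1$ and by connectedness when $c\ge2$. If $N>1$, then $\nu$ takes a value $v'$ not parallel to $v$. For every $s>0$, the event $\langle\xi,v'\rangle>s>\langle\xi,v\rangle$ has positive probability, so the inequalities are strict.

By Remark 2.1, the lower bounds are attained by $F(u)=(u_1^m,\dots,u_c^m)$ for odd $m$, and by $F(u)=|u|^m$ for even $m$.

### The Upper Bounds

For $\varepsilon>0$, the map $(F,\varepsilon u_1^m,\dots,\varepsilon u_c^m)$ has no nonzero complex root. It therefore defines a finite morphism on $\mathbb P^{c-1}$. Its complex image is an irreducible algebraic cone of dimension $c$, whose degree is at most $m^{c-1}$ by Bézout's theorem. Apply Theorem 5.2 to this cone, which contains the real image, and let $\varepsilon\to0$. By (2.1) and Fatou's lemma,

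$$\mathbb E(\Lambda_F-t)_+^c\le m^{c-1}\,\mathbb E(\chi^2_c-t)_+^c\qquad(t\in\mathbb R).\tag{5.1}$$

Conditioning on $\chi^2_r$ gives (3.1).

For $c=1$, inequality (3.2) follows from $\Lambda_F\le\xi^2$. For $c\ge2$, we use an argument of Pinelis (1998). The function $R(y):=\mathbb P(\chi^2_c>y)$ is log-concave on $\mathbb R$. Given $T>0$, put $b=-R'(T)/R(T)$ and $t=T-c/b$. Then $R(y)\le R(T)e^{-b(y-T)}$. Markov's inequality and (5.1) give

$$\mathbb P(\Lambda_F>T)\le m^{c-1}\Big(\frac bc\Big)^c\int_t^\infty c(y-t)^{c-1}R(y)\,dy\le m^{c-1}\,c!\Big(\frac ec\Big)^cR(T).$$

Since $1\le c!(e/c)^c\le e\sqrt c$, conditioning on $\chi^2_r$ gives (3.2).

### Sharpness of the Upper Bounds

The case $c=1$ follows from (1) and (2), so let $c\ge2$. We use a toric degeneration of the kind found in Viro's patchworking (see Sturmfels, 1994).

Let $\mathcal A=\{\alpha\in\mathbb Z_{\ge0}^c:\sum_i\alpha_i=m\}$. Put $s_0=0$ and $s_i=\alpha_1+\dots+\alpha_i$. The hyperplanes $s_j-s_i\in\mathbb Z$, for $0\le i<j\le c-1$, divide the simplex $0\le s_1\le\dots\le s_{c-1}\le m$ into $D:=m^{c-1}$ unimodular lattice simplices (Edelsbrunner and Grayson, 2000). We identify each with its vertex set $\sigma\subset\mathcal A$, which has $c$ elements. Define

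$$\omega(\alpha):=\sum_{i<j}(s_j-s_i)^2,\qquad F^\varepsilon(u):=\big(\varepsilon^{\omega(\alpha)}u^\alpha\big)_{\alpha\in\mathcal A}.$$

By Remark 2.1, each $F^\varepsilon$ is a leading form.

A simplex $\sigma$ is described by inequalities $k_{ij}\le s_j-s_i\le k_{ij}+1$ with integers $k_{ij}$. The function

$$\sum_{i<j}(s_j-s_i-k_{ij})(s_j-s_i-k_{ij}-1)$$

vanishes on $\sigma$ and is positive on $\mathcal A\setminus\sigma$. On $\mathcal A$ it equals $\omega(\alpha)+\langle l,\alpha\rangle$ for some $l\in\mathbb R^c$. Consequently,

$$F^\varepsilon(\varepsilon^{l_1}v_1,\dots,\varepsilon^{l_c}v_c)\longrightarrow(1_{\alpha\in\sigma}\,v^\alpha)_{\alpha\in\mathcal A}\qquad(\varepsilon\to0).$$

By unimodularity, any $y\in\mathbb R^\sigma$ with nonzero entries is proportional to such a limit. Hence $y$ or $-y$ is such a limit, and both are when $m$ is odd. Every $y$ with positive entries is such a limit for either parity.

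Put $S_\sigma=\chi^2_r+\sum_{\alpha\in\sigma}\xi_\alpha^2$. By (2.1), almost surely,

$$\liminf_{\varepsilon\to0}\big\{\chi^2_r+\max_\pm\Lambda_{F^\varepsilon}(\pm\xi)\big\}\ge\max_\sigma S_\sigma .\tag{5.2}$$

Each $S_\sigma$ has law $\chi^2_d$. For $\sigma\ne\sigma'$, the average of $S_\sigma$ and $S_{\sigma'}$ is an independent sum $\chi^2_j+\frac12\chi^2_{2(d-j)}$ with $1\le j<d$. Its tail is $O(t^{j/2-1}e^{-t/2})=o(\mathbb P(\chi^2_d>t))$. Bonferroni's inequalities therefore give

$$\mathbb P(\max_\sigma S_\sigma>t)\sim D\,\mathbb P(\chi^2_d>t)\qquad(t\to\infty).$$

Integration gives the same relation for the moments in (3.1). The two signs in (5.2) give equal values for odd $m$, and identically distributed values for even $m$. Fatou's lemma now yields the lower bounds $D$ and $D/2$ on the constants.

It remains to prove (3.3). Here all constants depend only on $c$. Put $t_D=2\log D+(c-2)\log\log D$. Since $R(t)\asymp t^{c/2-1}e^{-t/2}$ for $t\ge1$, every leading form satisfies

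$$\mathbb E\Lambda_F\le t_D+e\sqrt c\,D\int_{t_D}^\infty R(t)\,dt=t_D+O(1).$$

Conversely, each simplex meets a bounded number of others, so a fixed proportion of them can be chosen pairwise disjoint. For these, the variables $Y_\sigma=\sum_{\alpha\in\sigma}(\xi_\alpha)_+^2$ are independent, and $\mathbb P(Y_\sigma>t)\ge2^{-c}R(t)$. Using the limits with positive entries, we obtain, for some $\delta>0$,

$$\liminf_{\varepsilon\to0}\mathbb E\Lambda_{F^\varepsilon}\ge\mathbb E\max_\sigma Y_\sigma\ge t_D-\int_0^{t_D}e^{-\delta DR(t)}\,dt .$$

The integral is bounded, because $DR(t_D-x)\ge\delta'e^{x/4}$ for $0\le x\le t_D$ and some $\delta'>0$. This proves (3.3). $\square$

## 6 Conclusion

We determined the stochastically smallest likelihood ratio limit for every type of semiregular model, together with all models that attain it. This decides for which types Bayesian prediction always has a smaller error coefficient than maximum likelihood. Increasing $m$ lowers $\lambda$ toward $r/2$, while for $d-r\ge2$ the supremum of $\mu$ grows like $(d-r-1)\log m$.

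The upper bounds leave two gaps. We have not determined whether the factor $e\sqrt c$ in (3.2) can be removed, and (3.3) gives the supremum of $\mu$ only up to a bounded term.

## Appendix A Proof of Theorem 5.1

We compare two solutions of the heat equation after applying $\Phi^{-1}$, a device used by Borell (2003). The usual maximum principle is replaced by the following lemma. Its proof adapts the deformation argument behind Morse index estimates in minimax theory (Lazer and Solimini, 1988). Gradients and Hessians are taken in $x$.

**Lemma A.1.** *Let $j\ge0$. Let $w(x,s)$ be smooth on $\mathbb R^N\times[s_0,1]$ and even in $x$, with $\{w\ge0\}$ compact. Suppose that $\nabla^2w$ has at least $j+1$ positive eigenvalues at each point where*

$$w=0,\qquad\nabla w=0,\qquad\partial_sw\ge0 .$$

*If $w(0,1)>0$, then there is an odd continuous map $\sigma:S^j\to\mathbb R^N$ with $w(\sigma(\cdot),s_0)>0$.*

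*Proof.* Call $s$ *good* if $w(\sigma(\cdot),s)>0$ for some odd continuous $\sigma$. The good times form a relatively open set, which contains $1$ because we may take $\sigma\equiv0$. It suffices to show that the limit $s_*$ of a strictly decreasing sequence of good times $s_n$ is good. Let $\sigma_n$ be the corresponding maps, and put

$$\varphi=w(\cdot,s_*),\qquad Z=\{\varphi=0,\ \partial_sw(\cdot,s_*)\ge0\},\qquad Z_n=\{w(\cdot,s_n)>0\ge\varphi\}.$$

The set $Z$ is compact. By compactness and the mean value theorem, each neighborhood of $Z$ contains $Z_n$ for large $n$. If $Z$ is empty, $\sigma_n$ itself works for large $n$.

For $z\in Z$, choose a subspace $E$ and numbers $\rho,\kappa>0$ such that one of the following holds on $U=B(z,3\rho)\cup B(-z,3\rho)$:

- $E=\mathbb R^N$ and $|\nabla\varphi|\ge\kappa$;
- $\dim E=j+1$ and $\nabla^2\varphi|_E\ge\kappa I$.

Let $\nabla_E\varphi$ be the projection of the gradient onto $E$. The set $\Sigma=\{x\in U:\nabla_E\varphi(x)=0\}$ is empty or a submanifold of codimension $j+1$. Take an even cutoff $0\le\chi\le1$ that equals $1$ on $B(z,\rho)$ and is supported in $B(z,2\rho)\cup B(-z,2\rho)$. Define

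$$\Pi(x)=x+\delta\chi(x)\frac{\nabla_E\varphi(x)}{|\nabla_E\varphi(x)|},$$

with $\Pi(x)=x$ outside $U$. This map is odd and continuous off $\Sigma$. For small $\delta>0$, Taylor's theorem shows that $\Pi$ never decreases $\varphi$, and that it increases $\varphi$ by at least some $\eta>0$ on $B(z,\rho)\setminus\Sigma$.

Every odd continuous map on $S^j$ can be uniformly approximated by odd maps that miss $\Sigma$. To see this, first approximate it by a smooth odd map $\sigma$. The map $(p,L)\mapsto\sigma(p)+Lp$, with $L\in\mathbb R^{N\times(j+1)}$, is a submersion. For almost every $L$, the odd map $p\mapsto\sigma(p)+Lp$ is therefore transverse to $\Sigma$, and so misses it.

Cover $Z$ by a finite union $O=\bigcup_{i=1}^lB(z_i,\rho_i/2)$. Fix a small common $\delta<\min_i\rho_i/(4l)$ and a common $\eta$. Take $n$ so large that $Z_n\subset O\cap\{\varphi>-\eta/2\}$. Starting from $\sigma_n$, for $i=1,\dots,l$, perturb the current map to miss $\Sigma_i$ and then compose it with $\Pi_i$.

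If $\sigma_n(p)\in B(z_i,\rho_i/2)$, the point is still in $B(z_i,\rho_i)$ at step $i$. Its value of $\varphi$ starts above $-\eta/2$ and gains at least $\eta$. On the compact set where $\sigma_n(p)\notin O$, the initial value of $\varphi$ has a positive lower bound. With sufficiently small perturbations, the final map therefore lies in $\{\varphi>0\}$. $\square$

The next lemma is a convexity statement in the style of van Zwet (1964).

**Lemma A.2.** *Let $\xi'$ be standard normal in $\mathbb R^c$, and let $\tau>0$. The function*

$$y\mapsto\Phi^{-1}\Big(\mathbb P\big(|\sqrt{2y}\,e_1+\xi'|^2\le2\tau\big)\Big)$$

*is smooth and convex on $[0,\infty)$.*

*Proof.* Consider a smooth function $v$ with values in $(0,1)$, defined on an interval unbounded above. Suppose that $\psi:=-v'>0$, that $(\log\psi)''$ is nondecreasing, and that $v(y)\ge e^{-Cy}$ for large $y$. Put

$$G=\Phi^{-1}(v),\qquad\vartheta=-G'=\frac{\psi}{\phi(G)},\qquad P=\phi(G)\frac{\vartheta'}{\vartheta}.$$

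Then $G$ is convex exactly when $P\le0$. Differentiation gives

$$P=\phi(G)\{(\log\psi)'-G\vartheta\},\qquad P'=\phi(G)\{\vartheta^2+(\log\psi)''\}.\tag{A1}$$

We claim that $P(y_1)\le0$ implies $P\le0$ on $[y_1,\infty)$. Otherwise there is a point $y_2$ where $P>0$ and $P'>0$. While $P$ stays positive, $\vartheta^2+(\log\psi)''$ increases, so $P'$ stays positive. Hence $\vartheta\ge\vartheta(y_2)$ on $[y_2,\infty)$. This gives $v(y)\le\Phi(C'-\vartheta(y_2)y)$, contrary to the lower bound on $v$.

Let $b=c/2$, and let $\Gamma_b$ be a gamma variable of shape $b$ and scale $1$. First take $v(y)=\mathbb P(\Gamma_b\le e^{-y})$ on $\mathbb R$. Then $\psi=\exp(-by-e^{-y})/\Gamma(b)$, and the hypotheses hold. If $P(y_0)>0$, the claim gives $P>0$ on $(-\infty,y_0]$. Then $\vartheta$ is bounded there, so $G(y)=O(|y|)$ as $y\to-\infty$. This is impossible because $1-v$ decays doubly exponentially. Thus $P\le0$. At $e^{-y}=\tau$, this says

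$$\tau-b\le\frac{G_0\,\tau^be^{-\tau}}{\Gamma(b)\,\phi(G_0)},\qquad G_0:=\Phi^{-1}(\mathbb P(\Gamma_b\le\tau)).\tag{A2}$$

Now let $v$ be the probability in the statement. The Poisson representation of the noncentral chi-square law gives

$$v(y)=\sum_{k\ge0}\frac{e^{-y}y^k}{k!}\,\mathbb P(\Gamma_{b+k}\le\tau)\ge e^{-y}v(0).$$

Differentiating and using the product formula for Bessel functions (Watson, 1944, Section 15.41), we obtain

$$\psi(y)=e^{-y-\tau}\sum_{k\ge0}\frac{y^k\tau^{b+k}}{k!\,\Gamma(b+k+1)}=\frac{\tau^be^{-y-\tau}}{\Gamma(b+1)}\prod_{i\ge1}\Big(1+\frac{4\tau y}{j_{b,i}^2}\Big),$$

where $j_{b,i}$ are the positive zeros of $J_b$. Hence $(\log\psi)''$ is nondecreasing. By (A2),

$$(\log\psi)'(0)=\frac\tau{b+1}-1<\frac{\tau-b}b\le G(0)\vartheta(0).$$

Thus $P(0)<0$ by (A1), and the claim completes the proof. $\square$

*Proof of Theorem 5.1.* The Borsuk–Ulam theorem gives $N\ge c$. It also shows that $\nu$ is onto when $N=c$, in which case equality holds. Assume that $N>c$, and put

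$$C=\{\rho\,\nu(u):\rho\ge0,\ u\in S^{c-1}\},\qquad Q=\{x:\max_u\langle x,\nu(u)\rangle\le t\}.$$

The set $Q$ is a symmetric convex body. For $s>0$, define

$$h(x,s)=\Phi^{-1}\big(\mathbb P(x+\sqrt s\,\xi\in Q)\big).$$

This function is smooth and even in $x$. The heat equation gives $2\partial_sh=\Delta h-h|\nabla h|^2$. The Neyman–Pearson lemma for two normal shifts gives $|\nabla h|\le s^{-1/2}$.

Ehrhard's inequality states that $\Phi^{-1}$ of the standard Gaussian measure is concave under Minkowski combinations of convex sets (Ehrhard, 1983). Hence $h$ is concave in $x$. For every $c$-dimensional subspace $E$, writing $\operatorname{tr}_E$ for the trace on $E$, we obtain

$$2\partial_sh\le\operatorname{tr}_E\nabla^2h-h|\nabla h|^2.\tag{A3}$$

Next, $\nabla^2h(0,1)$ is negative definite. Its value in a unit direction is a positive multiple of $\int(y^2-1)M(y)\phi(y)\,dy$, where $M(y)$ is the Gaussian measure of the slice of $Q$ at height $y$ in that direction. The function $M$ is even, log-concave, compactly supported, and positive near $0$. The integral equals $\int(y^2-1)\{M(y)-M(1)\}\phi(y)\,dy$, which is negative.

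Since $N>c$, inequality (A3) is therefore strict near $(0,1)$, uniformly in $E$. Add to $h$ a sufficiently small smooth bump, even in $x$ and supported in this neighborhood and in $\{s>1/2\}$. We obtain a function $\tilde h$ that satisfies (A3) everywhere and has $\tilde h(0,1)>h(0,1)$.

Fix $t'>t$, and define on $\mathbb R^N\times(0,1]$

$$g(x,s)=G(|x|^2/2,s):=\Phi^{-1}\Big(\mathbb P\big(\big|\,|x|e_1+\sqrt s\,\xi'\big|\le t'\big)\Big).$$

Again $|\nabla g|\le s^{-1/2}$. Writing $y$ for the first argument of $G$, the heat equation in $\mathbb R^c$ gives

$$2\partial_sg=cG_y+|x|^2G_{yy}-g|\nabla g|^2 .$$

We have $\nabla^2g=G_yI+G_{yy}xx^\top$, and $G_{yy}\ge0$ by Lemma A.2. Hence, for every $c$-dimensional $E$,

$$2\partial_sg\ge\operatorname{tr}_E\nabla^2g-g|\nabla g|^2.\tag{A4}$$

Since $t'>t$, we can choose $s_0\in(0,1/2)$ with $g(0,s_0)>t/\sqrt{s_0}$. For $x=|x|\nu(u)$, the inclusion $Q\subset\{z:\langle z,\nu(u)\rangle\le t\}$ gives

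$$\tilde h(x,s_0)\le\frac{t-|x|}{\sqrt{s_0}}<g(x,s_0)\qquad(x\in C).\tag{A5}$$

Suppose that $\tilde h(0,1)>g(0,1)$. On $\mathbb R^N\times[s_0,1]$, put

$$\beta=\varepsilon e^{Ls}(1+|x|^2),\qquad w=\tilde h-g-\beta .$$

Both $\tilde h$ and $g$ have bounded gradients there, so $\{w\ge0\}$ is compact. Consider a point where $w=0$, $\nabla w=0$, and $\nabla^2w$ has at most $N-c$ positive eigenvalues. Choose a $c$-dimensional $E$ on which $\nabla^2w\le0$. By (A3) and (A4),

$$2\partial_s(\tilde h-g)\le\operatorname{tr}_E\nabla^2\beta-\beta|\nabla\tilde h|^2-g\langle\nabla\tilde h+\nabla g,\nabla\beta\rangle\le C_0\beta,$$

where $C_0$ is independent of $\varepsilon$ and $L$. Take $L>C_0/2$, so that $\partial_sw<0$ at every such point. Then take $\varepsilon>0$ so small that $w(0,1)>0$.

Lemma A.1, with $j=N-c$, gives an odd map $\sigma:S^{N-c}\to\{w(\cdot,s_0)>0\}$. By (A5), its image misses $C$. However, the map

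$$(p,u)\mapsto|p|\,\sigma(p/|p|)-|u|\,\nu(u/|u|)$$

extends to an odd continuous map from $S^N\subset\mathbb R^{N-c+1}\times\mathbb R^c$ to $\mathbb R^N$. It has a zero by the Borsuk–Ulam theorem. At this zero, $p\ne0$ and $\sigma(p/|p|)\in C$, which is a contradiction.

Thus $\tilde h(0,1)\le g(0,1)$. The function $\tilde h$ does not depend on $t'$. Letting $t'\downarrow t$ gives

$$h(0,1)<\tilde h(0,1)\le\Phi^{-1}(\mathbb P(\chi^2_c\le t^2)).\qquad\square$$

## Appendix B Proof of Theorem 5.2

Volumes and integrals on $V$ refer to $2c$-dimensional Hausdorff measure, and $\omega_c:=\pi^c/c!$. The superscript $T$ denotes projection onto the tangent space of $V$. We use three standard facts about complex varieties (Federer, 1969; Chirka, 1989).

- $V$ is stationary: $\int_V\operatorname{div}_VY=0$ for every smooth compactly supported vector field $Y$.
- At each $z_0\in V$, we have $\lim_{\rho\to0}\operatorname{vol}(V\cap B(z_0,\rho))/(\omega_c\rho^{2c})\ge1$.
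- Since $V$ is a cone of degree $D$, we have $\operatorname{vol}(V\cap B(0,\rho))=D\omega_c\rho^{2c}$.

The first lemma is the area bound of Brendle and Hung (2017). We include a proof along the lines of Zhu (2018), because $V$ may be singular.

**Lemma B.1.** *If $z_0\in V\cap B(\xi,R)$, then $\operatorname{vol}(V\cap B(\xi,R))\ge\omega_c(R^2-|\xi-z_0|^2)^c$.*

*Proof.* Translate $z_0$ to the origin, and let $b$ be the new center of the ball. Put

$$\delta=R^2-|b|^2,\qquad\ell=\delta+2\langle z,b\rangle,\qquad\varrho=|z|^2/\ell\quad(\ell>0).$$

The set $\{\varrho<s\}$ is the ball with center $sb$ and squared radius $s\delta+s^2|b|^2$. For $s=1$ it is the given ball.

Let $A$ be smooth, nonincreasing, and zero for large arguments. Put $A_1(x)=-\int_x^\infty yA'(y)\,dy$. Since $\nabla\varrho=2(z-\varrho b)/\ell$,

$$\operatorname{div}_V\{A(\varrho)z+A_1(\varrho)b\}=2cA+2A'\,\frac{|z^T|^2-\varrho^2|b^T|^2}{\ell}\ge2(cA+\varrho A').$$

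Hence $\int_V(cA+\varrho A')\le0$. Applying this to the rescalings of $A$ shows that $s^{-c}\int_VA(\varrho/s)$ is nondecreasing in $s$. By approximation, so is $s^{-c}\operatorname{vol}(V\cap\{\varrho<s\})$. Its limit as $s\to0$ is at least $\omega_c\delta^c$. $\square$

**Lemma B.2.** *Let $z$ be uniformly distributed on $V\cap\{|z|=1\}$, and put $\alpha=|\operatorname{Re}z|^2$. Let $\alpha_0$ have the law $\mathrm{Beta}(c/2,c/2)$. Then $\mathbb EW(\alpha)\le\mathbb EW(\alpha_0)$ for every continuous convex function $W$ on $[0,1]$.*

*Proof.* Write $x=\operatorname{Re}z$, and extend $\alpha$ by $\alpha=|x|^2/|z|^2$. Tangent spaces of $V$ are complex subspaces, so $\operatorname{div}_Vx=c$. They contain $z$, so

$$\langle(\nabla\alpha)^T,x\rangle=\frac{2(|x^T|^2-\alpha|x|^2)}{|z|^2}\le2\alpha(1-\alpha).$$

Let $W$ be a convex polynomial. Apply stationarity to $\chi(|z|)W'(\alpha)x$, where $\chi\ge0$ is a nonzero smooth function with compact support in $(0,\infty)$. In polar coordinates, the identity $\int\chi'\rho^{2c}d\rho=-2c\int\chi\rho^{2c-1}d\rho$ yields

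$$\mathbb E[\mathcal LW(\alpha)]\ge0,\qquad\mathcal LW:=\alpha(1-\alpha)W''+\tfrac c2(1-2\alpha)W'.\tag{B1}$$

The operator $\mathcal L$ preserves polynomials of each bounded degree, with eigenvalues $-k(k-1+c)$ for $k\ge0$. Also, $\mathbb E[\mathcal LW(\alpha_0)]=0$ for every polynomial $W$. Hence $W_s:=e^{s\mathcal L}W$ converges to the constant $\mathbb EW(\alpha_0)$ as $s\to\infty$.

The function $U=W_s''$ satisfies

$$\partial_sU=\alpha(1-\alpha)U''+(\tfrac c2+2)(1-2\alpha)U'-(2+2c)U.$$

At a negative minimum of $U$ on $[0,1]\times[0,S]$, the left side would be nonpositive and the right side positive, including at $\alpha=0,1$. Thus $W_s$ remains convex. By (B1), $\mathbb EW_s(\alpha)$ is nondecreasing, which proves the claim for polynomials. Approximation by Bernstein polynomials gives the general case. $\square$

*Proof of Theorem 5.2.* For a standard normal variable $\zeta$, define

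$$W(\alpha)=\mathbb E\int_0^\infty2c\rho^{2c-1}\,1\{2\rho\sqrt\alpha\,\zeta-\rho^2>t\}\,d\rho .$$

The set $\{z:2\langle\xi,z\rangle-|z|^2>t\}$, when nonempty, is the ball with center $\xi$ and squared radius $|\xi|^2-t$. Lemma B.1 and polar coordinates give

$$\mathbb E(\Lambda_V-t)_+^c\le\omega_c^{-1}\,\mathbb E\operatorname{vol}\{z\in V:2\langle\xi,z\rangle-|z|^2>t\}=D\,\mathbb EW(\alpha).\tag{B2}$$

When $N=c$ and $V=\mathbb C^c$, equality holds and $\alpha$ has the law of $\alpha_0$. Hence $\mathbb EW(\alpha_0)=\mathbb E(\chi^2_c-t)_+^c$. By Lemma B.2, it remains to show that $W$ is convex.

Put $y=\sqrt\alpha\,\zeta$. If $t<0$, the inner integral is $(y+\sqrt{y^2-t})^{2c}$. By symmetry,

$$W(\alpha)=\mathbb E\sum_{j\text{ even}}\binom{2c}jy^{2c-j}(y^2-t)^{j/2},$$

which is a polynomial in $\alpha$ with nonnegative coefficients.

If $t\ge0$, the inner integral is $(y+\sqrt{y^2-t})^{2c}-(y-\sqrt{y^2-t})^{2c}$ for $y>\sqrt t$, and zero otherwise. Substituting $v=y^2-t$ gives

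$$W(\alpha)=\frac{e^{-t/(2\alpha)}}{\sqrt{2\pi\alpha}}\sum_{j\text{ odd}}\binom{2c}j\int_0^\infty(v+t)^{(2c-j-1)/2}\,v^{j/2}e^{-v/(2\alpha)}\,dv .$$

This is $\alpha e^{-t/(2\alpha)}$ times a polynomial in $\alpha$ with nonnegative coefficients. Both factors are nonnegative, nondecreasing, and convex, so their product is convex. $\square$

## Appendix C Proof of Proposition 2.1

Put $\Psi(\theta)=F_1(X|a)+F_m(X|u)$ and $\rho=|a|+|u|^m$. Semiregularity and homogeneity give $\|\Psi(\theta)\|\asymp\rho$ in $L^2(q)$. Kurumadani (2025, Theorem 5.1) states, in this notation, that

$$K(\theta)=\tfrac12\|\Psi(\theta)\|^2+O(\rho^{2+1/m}).\tag{C1}$$

Thus $K\asymp\rho^2$ on $\Theta$. Comparing Taylor coefficients also gives $\mathbb E\Psi(\theta)=0$.

Let $\mathcal H$ be the finite-dimensional span of the $\Psi(\theta)$. Define $\xi_n\in\mathcal H$ by $\langle\xi_n,\psi\rangle=-n^{-1/2}\sum_i\psi(X_i)$ for $\psi\in\mathcal H$. By the central limit theorem, $\xi_n$ converges in law to a standard normal vector in $\mathcal H$.

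Let $G_n(\theta)=n^{-1/2}\sum_i\{K(\theta)-f(X_i|\theta)\}$. The fourth moments of $G_n$ and of each of its derivatives are bounded uniformly in $n$ and $\theta$. By the Sobolev inequality, its $C^{m+1}$ norm $S_n$ on a small neighborhood of $\Theta$ is bounded in $L^4$. Taylor's theorem gives

$$G_n(\theta)=\langle\xi_n,\Psi(\theta)\rangle+O(S_n\rho^{1+1/m}),\qquad|G_n(\theta)|\le CS_n\sqrt{K(\theta)}.\tag{C2}$$

The log-likelihood ratio is $\ell_n=\sqrt n\,G_n-nK$, and $\ell_n(\hat\theta_n)\ge0$. Hence $nK(\hat\theta_n)$ and $\Lambda_n$ are at most $C^2S_n^2$. Both sequences are therefore uniformly integrable, and $\rho(\hat\theta_n)=O_p(n^{-1/2})$.

For fixed $M$, equations (C1) and (C2) give, uniformly on $\{\rho\le Mn^{-1/2}\}$,

$$2\ell_n(\theta)=2\langle\xi_n,y\rangle-\|y\|^2+o_p(1),\qquad y=\sqrt n\,\Psi(\theta).$$

Let $L_n$ be the maximum of $2\langle\xi_n,y\rangle-\|y\|^2$ on the closed cone $T=\Psi(\mathbb R^d)$. A maximizer has norm at most $2\|\xi_n\|$, so it corresponds to a parameter with $\rho=O_p(n^{-1/2})$. It follows that $\Lambda_n=L_n+o_p(1)$.

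For $y\in T$, we have $\langle\xi_n,y\rangle\le\|y\|\sqrt{L_n}$, and hence

$$2\langle\xi_n,y\rangle-\|y\|^2\le L_n-(\|y\|-\sqrt{L_n})^2 .$$

Taking $y=\sqrt n\,\Psi(\hat\theta_n)$ and using (C1), we obtain $2nK(\hat\theta_n)=L_n+o_p(1)$.

Finally, $T$ is the orthogonal sum of an $r$-dimensional subspace and the cone $F(\mathbb R^c)$. Thus $L_n$ converges in law to $\chi^2_r+\Lambda_F(\xi)$. Uniform integrability gives convergence of the expectations. $\square$
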